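# The Copy Complexity of Learning Random Quantum States from Subsystems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many copies are needed to learn an $n$-qubit state when only $k=\alpha n$ qubits of each copy can be accessed. This restriction arises in tomography from reduced density matrices and in learning with projected quantum features. For a random state of rank $2^{Rn}$, with $0\le R<1$, we determine the exact exponent of the copy complexity for separable, single-copy and collective measurements, for every $\alpha$ above a critical value. Below that value, even doubly exponentially many copies can be insufficient. Above each exponent, a non-adaptive spectral estimator has exponentially small error. Below it, every adaptive learner outputs a state almost orthogonal to the truth. For pure states, access to half of the qubits requires $2^{n+o(n)}$ copies with quantum memory and $2^{3n/2+o(n)}$ without it. With access to all qubits, single-qubit measurements attain the optimal single-copy exponent exactly when the rank is at most $3^{n/2}$.

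## 1 Introduction

Much of what is learned about a many-qubit device comes from measuring its parts. Tomography from reduced density matrices [Cramer et al., 2010] and projected quantum kernels [Huang et al., 2021] both replace a state by its marginals on subsystems. It is therefore natural to ask what this replacement costs in data.

Linden and Wootters [2002] asked what fraction of the parties is needed to determine a generic pure state. Their question, and the work that followed it, assumes exactly known marginals. The theory of sample-optimal tomography accounts for measurement noise, but gives the learner every qubit of every copy.

In this work, we study the statistical problem between these two settings. For each copy of an unknown state, the learner chooses $k$ qubits and the rest are lost. The state is random, with a prescribed rank. To our knowledge, matching bounds on the number of copies were not known for any fixed fraction $k/n<1$ at which learning is possible. There are two obstacles:

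- Low-weight Pauli observables are cheap to estimate, because each lies in many subsystems. There are too few of them to specify the state, so counting all the information in a copy can give the wrong exponent.
- No guarantee can hold for all low-rank states. The orthogonal states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ agree on every proper subsystem, which rules out a restricted isometry argument.

Our main contributions are:

- **Reconstruction from a Thin Band of Pauli Weights:** A fixed linear combination of neighbouring Pauli-weight layers approximates a random state in operator norm, once the layers contain more observables than the state has parameters.
- **Exact Copy Exponents:** We prove matching upper and lower bounds for three classes of measurements. The algorithms are non-adaptive, while the lower bounds allow adaptive subsystems and measurements.
- **Separations Between Resources:** The exponents show exactly when entanglement within a copy, or quantum memory across copies, gives an exponential saving.
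- **Noisy Measurements:** For separable measurements, we also determine the exponent under local depolarizing noise.

**Related Works:** Linden and Wootters [2002] showed that marginals on about $2n/3$ qubits determine a generic pure state, and that about $0.189n$ are necessary. Jones and Linden [2005] lowered the first bound to $\lceil n/2\rceil+1$ and argued, by counting parameters of purifications, that half is needed for exact uniqueness among all states. Refinements appear in Huang et al. [2018] and Zhang et al. [2024], and stability is studied by Yu et al. [2026]. Our results concern approximate recovery with high probability and do not use these uniqueness statements.

With full access and constant accuracy, a rank-$r$ state in dimension $N=2^n$ can be learned from $\tilde O(Nr)$ copies by collective measurements [O'Donnell and Wright, 2016; Haah et al., 2017]. Single-copy measurements achieve $O(Nr^2)$ [Kueng et al., 2017], and adaptivity does not improve this at full rank [Chen et al., 2023]. Single-qubit measurements achieve $\tilde O(3^nr^2)$ [Guţă et al., 2020]. Their optimal rate is $\tilde\Theta(2^n)$ for pure states [Grewal et al., 2026] and $\tilde\Theta(10^n)$ at full rank [Acharya et al., 2025a,b]. These are worst-case results with $k=n$.

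Our upper bounds use classical-shadow estimators [Huang et al., 2020], including GHZ measurements [Ippoliti, 2024], and the reduction from mixed to pure tomography of Pelecanos et al. [2025]. Two of our lower bounds use the covering method of Yang and Barron [1999], with a cut in Pauli weight that trades the information in low weights against the size of the tail. Huang, Tan and Jose [2026] use such a cut for kernel bandits.

## 2 Problem Setting

### 2.1 Learning from Subsystems

Fix $R\in[0,1)$ and $\alpha\in(0,1]$, and let $n\to\infty$. Put
$$N=2^n,\qquad r=\lceil N^R\rceil,\qquad D=Nr,\qquad k=\lfloor\alpha n\rfloor,\qquad d=2^k.$$
The unknown state is
$$\rho=GG^\dagger/\|G\|_F^2,$$
where $G\in\mathbb C^{N\times r}$ has independent standard complex Gaussian entries. For $R=0$, this is a Haar-random pure state.

In each of $m$ rounds, the learner chooses a set $S$ of $k$ qubits and receives one copy of the marginal $\rho_S$. The choice may depend on earlier outcomes and on private randomness. At the end, the learner outputs a state $\hat\rho$. We consider three nested classes.

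1. **Separable.** Each copy is measured on arrival. Every POVM element is a nonnegative combination of projectors onto product vectors. This includes adaptive single-qubit measurements.
2. **Single-copy.** Each copy is measured on arrival with an arbitrary POVM.
3. **Collective.** The learner has unlimited quantum memory and may apply any quantum operation between rounds.

In the first two classes, POVMs have finitely many outcomes.

**Definition.** A class has *copy exponent* $E$ if the following hold for every $\delta>0$.

- Some learner in the class uses at most $N^{E+\delta}$ copies and achieves $\frac12\|\hat\rho-\rho\|_1\le N^{-c}$ with probability $1-o(1)$, for some $c>0$.
- For every $\gamma\in(0,1)$, every learner in the class that uses at most $N^{E-\delta}$ copies has $\frac12\|\hat\rho-\rho\|_1>1-\gamma$ with probability $1-o(1)$.

Probabilities are over both $\rho$ and the learner.

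### 2.2 Pauli Layers

For $P\in\{I,X,Y,Z\}^{\otimes n}$, let $|P|$ be its number of non-identity factors, and let $x_P=\operatorname{Tr}(P\rho)$. We write $P\subseteq S$ if $P$ is supported in $S$. Then
$$\rho=\frac1N\sum_Px_PP,\qquad \rho_S=\frac1d\sum_{P\subseteq S}x_PP.$$
There are $M_j=\binom nj3^j$ Paulis of weight $j$. The rescaled *$j$-th layer* of $\rho$ is
$$L_j=\frac N{M_j}\sum_{|P|=j}x_PP.$$

Logarithms written $\log$ are binary, and $\|\cdot\|$ is the operator norm on matrices. Let $h$ be the binary entropy and set
$$s(x)=h(x)+x\log3.$$
This concave function increases from $0$ to $2$ on $[0,3/4]$ and then decreases. Define $\omega_R\in(0,3/4)$ by
$$s(\omega_R)=1+R.$$
At weight $\omega_Rn$, the number of Paulis matches the number of parameters of $\rho$ to exponential order. The value $\omega_0\approx0.1893$ is the one in the parameter count of Linden and Wootters.

## 3 Optimal Copy Exponents

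All of our algorithms rest on one approximation.

**Proposition 1.** *Let $0<\theta<p<1$ with $s(p)>1+R$. There are $c>0$ and, for large $n$, explicit real numbers $f_j$, supported on $|j-pn|\le\theta n$, such that $\sum_j|f_j|\le N^\theta$ and, with probability $1-o(1)$,*
$$\Big\|\sum_jf_jL_j-\rho\Big\|\le\frac{N^{-c}}r.$$

See Appendix B for the proof. The learner splits its copies among the layers in the band and forms estimates $\hat L_j$. It keeps the positive parts of the $r$ largest eigenvalues of $\sum_jf_j\hat L_j$, and normalizes the trace. The three classes differ only in how they estimate a layer.

Each exponent below has the form $2(1+R)-\beta$. Informally, the learner needs about $D$ units of information, and one measurement of one Pauli supplies about $1/D$. The quantity $N^\beta$ counts the Paulis *of weight at least $\omega_Rn$* that one copy effectively measures.

### 3.1 Separable Measurements

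**Theorem 1.** *For $\alpha>\omega_R$, separable learners have copy exponent $2(1+R)-\beta_{\rm sep}$, where*
$$\beta_{\rm sep}=\alpha\,h\big(\max\{\tfrac12,\ \omega_R/\alpha\}\big).$$
*Random single-qubit Pauli measurements attain it.*

See Appendices C and D.2 for the proof. A product basis measures $\binom kj$ Paulis of weight $j$, mostly near $j=k/2$. When $\alpha<2\omega_R$, that weight is too low, and the learner depends on the binomial tail.

The theorem is informative even at $\alpha=1$. For $r\le3^{n/2}$, it gives $2^{n+o(n)}r^2$ copies, compared with the worst-case guarantee $\tilde O(3^nr^2)$.

**Corollary 1.** *Suppose each received qubit first passes through the channel $\tau\mapsto\lambda\tau+(1-\lambda)\operatorname{Tr}(\tau)I/2$, with known $\lambda\in(0,1]$. Then Theorem 1 holds with*
$$\beta_{\rm sep}=\max_{\omega_R\le\omega\le\alpha}\big\{\alpha h(\omega/\alpha)+2\omega\log\lambda\big\}.$$

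See Appendix E for the proof.

### 3.2 Single-Copy Measurements

**Theorem 2.** *For $\alpha>\omega_R$, single-copy learners have copy exponent $2(1+R)-\alpha$.*

See Appendices C and D.3 for the proof. The algorithm measures part of $S$ in a GHZ basis. This moves a $1/\mathrm{poly}(n)$ fraction of the $2^k$ measured Paulis to any chosen weight between $k/2$ and $k$. Comparing with Theorem 1, entanglement within a copy improves the exponent exactly when $\alpha<2\omega_R$.

### 3.3 Collective Measurements

**Theorem 3.**

*(i) For $\alpha>\omega_R$, collective learners have copy exponent $2(1+R)-\beta_{\rm col}$, where*
$$\beta_{\rm col}=\begin{cases}\alpha\,s(\omega_R/\alpha),&\omega_R<\alpha\le\frac43\omega_R,\\[2pt] 2\alpha,&\frac43\omega_R\le\alpha\le\frac{1+R}2,\\[2pt] 1+R,&\frac{1+R}2\le\alpha\le1.\end{cases}$$

*(ii) For $\alpha<\omega_R$, there is $c>0$ such that every learner using at most $\exp(N^c)$ copies has $\frac12\|\hat\rho-\rho\|_1\to1$ in probability.*

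See Appendices C and D.2 for the proof. The ranges are correctly ordered because concavity gives $1+R=s(\omega_R)\ge\frac83\omega_R$.

With quantum memory, a fraction $(1-R)/2$ of each copy can thus be discarded at no cost in the exponent. Without memory, Theorem 2 shows that every discarded fraction has a cost. For $\alpha>\omega_R$, memory improves the exponent in every case except pure states with full access.

**Computational Complexity.** The classical post-processing consists of matrix averages and one eigendecomposition, so it takes time polynomial in $N$. The separable and single-copy algorithms use only Clifford measurements.

## 4 Numerical Illustration

The table evaluates the exponents above; it does not report simulations. An entry $E$ corresponds to $2^{En+o(n)}$ copies.

| $R$ | $\alpha$ | Separable | Single-copy | Collective |
|---|---|---|---|---|
| 0 | 0.2 | 1.940 | 1.8 | 1.640 |
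| 0 | 0.3 | 1.715 | 1.7 | 1.4 |
| 0 | 0.5 | 1.5 | 1.5 | 1 |
| 0 | 1 | 1 | 1 | 1 |
| 0.5 | 1 | 2 | 2 | 1.5 |
| 0.9 | 1 | 2.818 | 2.8 | 1.9 |

At $\alpha=1$, the separable exponent tends to $4-h(3/4)$ as $R\to1$. This corresponds to about $9.118^n$ copies, the rate in the first lower bound of Acharya et al. [2025a]. It is exponentially smaller than the worst-case full-rank rate $10^n$.

## 5 Conclusion

We determined the copy exponents for learning a random state from its subsystems under three classes of measurements. In each class, the exponent is governed by how many Paulis above the critical weight a copy can measure. Limitations and open questions are listed in Appendix F.

# Supplementary Material

## A Concentration of Pauli Sums

Throughout, $n$ is large and constants may depend on the fixed parameters. We write $U\lesssim V$ if $U\le n^CV$ outside an event of probability at most $e^{-cn^3}$, for constants $C,c>0$. Such bounds survive a union over $e^{o(n^3)}$ cases with uniform constants. Note that $N^{1+R}\le D\le2N^{1+R}$ and $D\le N^2$.

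We use three standard facts.

**(F1)** A sum $W$ of $K$ independent unit exponential variables satisfies $\Pr[W\le K/2]\le e^{-K/8}$ and $\Pr[W\ge2K+2t]\le e^{-t}$. In particular, $\|G\|_F^{-2}\lesssim1/D$.

**(F2) Noncommutative Khintchine inequality** [Lust-Piquard and Pisier, 1991]. Let $F_i$ be matrices with at most $K$ rows and columns, and let $g_i$ be independent standard complex Gaussians. For $t\ge\max\{2,\ln K\}$,
$$\Big(\mathbb E\Big\|\sum_ig_iF_i\Big\|^t\Big)^{1/t}\le C\sqrt t\,\max\{\|\operatorname{row}(F_i)\|,\|\operatorname{col}(F_i)\|\},$$
where row and col denote the block row and block column formed from the $F_i$.

**(F3) Matrix Bernstein inequality** [Tropp, 2012]. Let $Z_1,\dots,Z_T$ be independent copies of a Hermitian $N\times N$ matrix $Z$ with $\|Z\|\le b$ and $\|\mathbb EZ^2\|\le v$. Then
$$\Big\|\frac1T\sum_iZ_i-\mathbb EZ\Big\|\lesssim\sqrt{v/T}+b/T.$$

**Lemma 1.** *Let $g$ be a standard complex Gaussian vector in $\mathbb C^{2^q}\otimes\mathbb C^{e}$, of dimension $D'\le N^2$. Let the $q$-qubit Paulis act on the first factor. For real coefficients $c=(c_P)$, define the $2^q\times2^q$ matrix*
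$$\Phi_c(a,b)=\sum_Pc_P\langle a,Pb\rangle P.$$
*Then*
$$\|\Phi_c(g,g)-D'c_II\|\lesssim\max\Big\{\sqrt{D'}\|c\|_2,\ \Big\|\sum_Pc_PP\otimes P\Big\|,\ \Big\|\sum_Pc_PP^T\otimes P\Big\|\Big\}.$$

*Proof.* The mean of $\Phi_c(g,g)$ is $D'c_II$. Let $a,b$ be independent copies of $g$. Then $g_\pm=(a\pm b)/\sqrt2$ are also independent copies, and
$$\Phi_c(g_+,g_+)-\Phi_c(g_-,g_-)=\Phi_c(a,b)+\Phi_c(b,a).$$
By Jensen's inequality, the $L^t$ norm of the left side of the lemma is at most twice that of $\|\Phi_c(a,b)\|$.

Write $\Phi_c(a,b)=\sum_{ij}\bar a_ib_jF_{ij}$, with $F_{ij}=\sum_Pc_P(P\otimes I)_{ij}P$. Following Haagerup and Pisier [1993], apply (F2) with $t=n^3$, first in $b$ and then in $a$. This bounds the $L^t$ norm by $C^2t$ times the largest norm of four block matrices.

Two of them are the row and the column of all the $F_{ij}$. Orthogonality of the Paulis gives
$$\sum_{ij}F_{ij}F_{ij}^\dagger=\sum_{ij}F_{ij}^\dagger F_{ij}=D'\|c\|_2^2I.$$
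The other two are $[F_{ij}]_{ij}=\sum_Pc_P(P\otimes I)\otimes P$ and $[F_{ij}]_{ji}=\sum_Pc_P(P^T\otimes I)\otimes P$. Markov's inequality completes the proof. ∎

The last two terms in the maximum are at most $\|c\|_1$. If $c$ has at most $D'$ nonzero entries, the maximum is therefore $\sqrt{D'}\|c\|_2$. Taking $g=G$ and using (F1), we obtain
$$\Big\|\sum_Pc_Px_PP\Big\|\lesssim\frac{\|c\|_2}{\sqrt D}\qquad\text{if }c_I=0\text{ and }|\operatorname{supp}c|\le D.\tag{1}$$

## B Proof of Proposition 1

Identify the Paulis modulo phases with the group $\mathbb F_2^{2n}$. Let $\chi(P,Q)=1$ if $P$ and $Q$ commute, and $-1$ otherwise. Put $\hat w(Q)=\sum_Pw(P)\chi(P,Q)$.

We first construct a real function $w$ that depends only on $|P|$, is supported on $\big||P|-pn\big|\le\theta n$, and satisfies $\hat w(I)=1$, $\|w\|_1\le N^\theta$ and
$$\max\Big\{\sqrt D\|w\|_2,\ \Big\|\sum_Pw(P)P\otimes P\Big\|,\ \max_{Q\ne I}|\hat w(Q)|\Big\}\le N^{-c}.\tag{2}$$

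**Step 1: A truncated product distribution.** Let $\mu$ choose each site independently, giving $I$ probability $1-p$ and each of $X,Y,Z$ probability $p/3$. For $0<\zeta\le\theta/2$, let $\mu_0$ be $\mu$ conditioned on $\big||P|-pn\big|\le\zeta n$. Hoeffding's inequality gives $\|\mu-\mu_0\|_1\le4e^{-2\zeta^2n}$. Also,
$$\|\mu_0\|_2^2\le\max_P\mu_0(P)\le2N^{-s(p)+C_p\zeta}$$
for a constant $C_p$ depending only on $p$.

The matrix $\sum_P\mu(P)P\otimes P$ is the $n$-th tensor power of
$$(1-p)I+\tfrac p3(X\otimes X+Y\otimes Y+Z\otimes Z).$$
Its eigenvalues $1-2p/3$ and $1-2p$ both have modulus below one. Since $s(p)>1+R$, we can fix $\zeta$ and then $c_1>0$ so that
$$\sqrt D\|\mu_0\|_2\le N^{-c_1},\qquad\Big\|\sum_P\mu_0(P)P\otimes P\Big\|\le N^{-c_1}.\tag{3}$$

**Step 2: A polynomial correction.** The values $\hat\mu_0(Q)$ need not be small when $Q$ has low weight. We remove them with a standard small-error approximation of NOR [Kahn et al., 1996; Buhrman et al., 1999].

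Choose $\kappa>0$ with $3\kappa\le\theta/2$ and $s(3\kappa)\le\min\{\theta,c_1/2\}$. Then choose $\eta\in(0,\kappa)$ so small that
$$\eta\ln(e/\eta)<\kappa\ln(1+\sqrt{2\eta}).$$
Let $a=\lceil\eta n\rceil$ and $b=\lceil\kappa n\rceil$. With $T_b$ the Chebyshev polynomial, define
$$q(t)=\frac{T_b(1+(a-t)/n)}{T_b(1+a/n)}\prod_{i=1}^a\Big(1-\frac ti\Big).$$
Then $q(0)=1$ and $q(1)=\dots=q(a)=0$. We have $|T_b|\le1$ on $[0,1]$, and $T_b(1+x)\ge\frac12(1+\sqrt{2x})^b$ for $x\ge0$. Hence, for integers $a<t\le n$,
$$|q(t)|\le2(en/a)^a(1+\sqrt{2\eta})^{-\kappa n}\le N^{-c_2}$$
with $c_2>0$.

Define $\nu$ by $\hat\nu(Q)=q(|Q|)$. This transform is a sum of functions that each depend on at most $a+b\le3\kappa n$ sites. Thus $\nu$ is supported on weights at most $3\kappa n$. Fourier inversion gives $|\nu|\le1$, so $\|\nu\|_1\le N^{s(3\kappa)}$.

**Step 3: Convolution.** Set $w=\mu_0*\nu$. Both factors are invariant under permutations of the sites and of $\{X,Y,Z\}$ at each site. Hence $w$ depends only on weight. The conditions on its support and on $\|w\|_1$ follow from the choice of $\zeta$ and $\kappa$.

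We have $\hat w=\hat\mu_0\hat\nu$, where $|\hat\mu_0|\le1=\hat\mu_0(I)$, and $\|w\|_2\le\|\nu\|_1\|\mu_0\|_2$. If $P'$ equals $QP$ up to phase, then
$$P'\otimes P'=(Q\otimes I)(P\otimes P)(I\otimes Q).$$
So convolution with $\nu$ increases the second norm in (3) by a factor of at most $\|\nu\|_1\le N^{c_1/2}$. This proves (2).

**Step 4: The approximation error.** Let $f_j$ be $M_j$ times the value of $w$ at weight $j$, so that $\sum_j|f_j|=\|w\|_1$. With $u=w-N^{-2}$,
$$\sum_jf_jL_j-\rho=N\sum_Pu(P)x_PP=\frac N{\|G\|_F^2}\Phi_u(G,G).$$
We bound the quantities in Lemma 1.

- Since $w(I)=0$, we have $D|u(I)|=D/N^2$.
- We have $\sqrt D\|u\|_2\le N^{-c}+\sqrt D/N$.
- Since $\sum_PP\otimes P=N\cdot\mathrm{SWAP}$, we have $\|\sum_Pu(P)P\otimes P\|\le N^{-c}+1/N$.
- The matrix $\sum_Pu(P)P^T\otimes P$ represents the map $F\mapsto\sum_Pu(P)PFP$. The Paulis $Q$ form an orthogonal eigenbasis, with eigenvalues $\hat w(Q)-\mathbf 1\{Q=I\}$. Its norm is at most $N^{-c}$.

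Because $R<1$, all four are exponentially small in $n$. Lemma 1, (F1) and $N/D=1/r$ give the proposition, after decreasing $c$. ∎

## C Proofs of the Upper Bounds

### C.1 Estimating One Layer

**Lemma 2.** *Let $1\le j\le k$ and $D\le m\le N^{O(1)}$. From $m$ copies, one can produce a Hermitian estimate satisfying*
$$\|\hat L_j-L_j\|\lesssim\frac N{\sqrt{mA}}$$
*in each of the following cases:*

*(a) $A=\binom kj$, using single-qubit Pauli measurements;*

*(b) some $A\ge2^k/(2n+2)$, using single-copy measurements, if $j>k/2$;*

*(c) $A=\binom kj3^j$, using collective measurements, if $d^2\le D$.*

*Proof of (a) and (b).* We choose a set $\mathcal A$ of $A$ weight-$j$ Paulis that belong, up to signs, to a maximal stabilizer group on the first $k$ qubits.

For (a), take all $Z$-strings of weight $j$. For (b), put $t=2j-k$. The GHZ stabilizer group on $t$ qubits has $2^{t-1}$ elements with $X$ or $Y$ at every site. Multiply them by the $Z$-strings of weight $k-j$ on the other $2(k-j)$ qubits. This gives
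$$A=2^{t-1}\binom{2(k-j)}{k-j}\ge\frac{2^k}{2n+2}$$
Paulis of weight $j$.

Let $\{e_y:y\in\mathbb F_2^k\}$ be the joint eigenbasis of the group. Up to signs, the functions $y\mapsto\langle e_y,Pe_y\rangle$, for $P\in\mathcal A$, are distinct characters.

Let $V$ combine a uniform permutation of the $n$ qubits with independent uniform single-qubit Clifford gates. Measure the first $k$ qubits of $V^\dagger\rho V$ in this basis. This touches only $k$ qubits of $\rho$. On outcome $y$, record
$$Z=\frac NA\sum_{P\in\mathcal A}\langle e_y,Pe_y\rangle\,VPV^\dagger.$$
Up to sign, each $VPV^\dagger$ is uniform among the Paulis of weight $j$. Hence $\mathbb E[Z\mid\rho]=L_j$. Also $\|Z\|\le N$.

For fixed $V$ and $y$, the outcome probability is $\|\Pi G\|_F^2/\|G\|_F^2$ for a projector $\Pi$ of rank $N/d$. By (F1), it is $\lesssim1/d$, simultaneously for all $e^{O(n\log n)}$ pairs $(V,y)$. Fix a state $\rho$ with this property.

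If $y$ were uniform, orthogonality of characters would make the mean of $Z^2$ equal to $(N^2/A)I$. Since $Z^2\succeq0$, its true mean is at most $n^C(N^2/A)I$. By (F3), the average of $m$ records has error $\lesssim N/\sqrt{mA}+N/m$. Finally, $m\ge D\ge A$.

*Proof of (c).* Divide the copies into batches of $T=d^2$. For each batch, choose one uniform $k$-set $S$.

We use the random purification channel of Tang et al. [2025]. For every state $\tau$ on $\mathbb C^d$, this fixed channel maps $\tau^{\otimes T}$ to the mixture of $(uu^\dagger)^{\otimes T}$ over uniformly random purifications $u\in\mathbb C^d\otimes\mathbb C^d$ of $\tau$.

Apply it to $\rho_S^{\otimes T}$, and then apply the covariant measurement of Hayashi [1998]. Given $u$, the outcome is a unit vector $v$ with density proportional to $|\langle u,v\rangle|^{2T}$. Up to phase,
$$v=\sqrt t\,u+\sqrt{1-t}\,z,$$
where $t\sim\mathrm{Beta}(T+1,d^2-1)$ and $z$ is an independent uniform unit vector in $u^\perp$. Thus $\mathbb E[vv^\dagger\mid u]=\frac12uu^\dagger+I/(2d^2)$.

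Let $\Phi=\Phi_c$, where $c$ is the indicator of the $A$ weight-$j$ Paulis in $S$. Record
$$Z=\frac{2N}A\,\Phi(v,v),$$
extended by the identity outside $S$. A given weight-$j$ Pauli lies in $S$ with probability $A/M_j$, so $\mathbb E[Z\mid\rho]=L_j$.

We now bound $\|Z\|$. Since $A\le d^2\le D$, inequality (1) gives, for all $S$ at once,
$$\|\Phi(u,u)\|\lesssim\sqrt{A/D}\le\sqrt A/d,\qquad d\|\rho_S\|\lesssim1.$$
Fix a state $\rho$ with these properties. Generate $z$ by normalizing $g-\langle u,g\rangle u$, where $g$ is a standard complex Gaussian vector. By (F1), $v=au+bg$ with $|a|\lesssim1$ and $|b|\lesssim1/d$. Lemma 1 with $D'=d^2$ gives $\|\Phi(g,g)\|\lesssim d\sqrt A$.

For the cross term, let $K$ be the matrix with columns $Pu$, for $P\in\operatorname{supp}c$. For any vector $y$, with $F=\sum_Py_PP$,
$$\|Ky\|_2^2=\operatorname{Tr}(\rho_SF^\dagger F)\le d\|\rho_S\|\,\|y\|_2^2.$$
We have $\Phi(u,g)=\sum_ig_iF_i$ with $F_i=\sum_P\bar K_{iP}P$. The block row and block column of the $F_i$ have norm at most $\|K\|\sqrt A$. So (F2) gives $\|\Phi(u,g)\|\lesssim\sqrt A$, and $\Phi(g,u)$ is its adjoint.

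Combining these bounds, $\|Z\|\le b_0:=n^CN/(d\sqrt A)$ except with probability $e^{-cn^3}$. Since always $\|Z\|\le2N$, replacing $Z$ by $Z\mathbf 1\{\|Z\|\le b_0\}$ changes its mean by at most $2Ne^{-cn^3}$. By a union bound, it changes no batch except with probability $e^{-\Omega(n^3)}$. Apply (F3), with $v=b_0^2$, to the $\lfloor m/d^2\rfloor$ truncated records. The error is $\lesssim b_0d/\sqrt m$, as required. ∎

### C.2 Assembling the Estimator

Let $\beta$ be $\beta_{\rm sep}$, $\alpha$ or $\beta_{\rm col}$, according to the class. In the collective case, we may assume $\alpha\le(1+R)/2$ by discarding qubits, which leaves $\beta_{\rm col}$ unchanged. Then $d^2\le D$ and
$$\beta_{\rm col}=\alpha\,s\big(\max\{\tfrac34,\omega_R/\alpha\}\big).$$

Put $\bar\omega=\max\{\omega_R,\alpha/2\}$ for the first two classes, and $\bar\omega=\max\{\omega_R,3\alpha/4\}$ for the third. In all cases, $\bar\omega<\alpha$ and $\omega_R\le\bar\omega\le3/4$.

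Given $\delta>0$, choose $p$ slightly above $\bar\omega$ and a small $\theta\le\delta/8$ such that $s(p)>1+R$ and $[p-\theta,p+\theta]\subset(\bar\omega,\alpha)$. By continuity and Stirling's formula, we can also ensure that Lemma 2 has $A\ge N^{\beta-\delta/2}$ throughout the band.

Take $m=\lfloor N^{2(1+R)-\beta+\delta}\rfloor$ and give $\lfloor m/n\rfloor$ copies to each layer in the band. This is at least $D$, because $\beta\le1+R$. Lemma 2 gives
$$\Big\|\sum_jf_j(\hat L_j-L_j)\Big\|\lesssim N^\theta\,\frac N{N^{1+R+\delta/4}}\le\frac{2N^{-\delta/8}}r.$$
Together with Proposition 1, the matrix $\hat Y=\sum_jf_j\hat L_j$ satisfies $\epsilon:=\|\hat Y-\rho\|\le N^{-c}/r$ with probability $1-o(1)$, for some $c>0$.

By Weyl's inequality, every eigenvalue that the learner discards lies in $[-\epsilon,\epsilon]$. The retained matrix therefore differs from $\rho$ by a matrix of rank at most $2r$ and norm at most $2\epsilon$. Normalizing the trace at most doubles the trace-norm error. Hence $\|\hat\rho-\rho\|_1\le8r\epsilon$, which proves the upper bounds in Theorems 1, 2 and 3(i). ∎

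## D Proofs of the Lower Bounds

### D.1 From Information to Error

Fix a learner that uses $m$ copies, and let $\mathbb P_\sigma$ be the law of its output when the state is $\sigma$. We write $\mathrm{KL}$ for both classical and quantum relative entropy, in nats.

**Lemma 3.** *Let $\mathcal G$ be an event on $\rho$ of probability $1-o(1)$, and let $\mathbb Q$ be a fixed law on outputs. If*
$$\mathbb E[\mathrm{KL}(\mathbb P_\rho\|\mathbb Q)\mid\mathcal G]=o(D),$$
*then $\frac12\|\hat\rho-\rho\|_1\to1$ in probability.*

*Proof.* Fix $\gamma\in(0,1)$ and a state $\tau$. Put $t=\lceil\sqrt D\rceil$, so that $r/t\to0$ and $t/N\to0$. Let $\Pi$ project onto the top $t$ eigenvectors of $\tau$. The other eigenvalues are at most $1/t$, so
$$\|\sqrt\rho\sqrt\tau\|_1\le\|\sqrt\rho\,\Pi\|_F+\|\sqrt\rho\|_1/\sqrt t\le\sqrt{\operatorname{Tr}\Pi\rho}+\sqrt{r/t}.$$
The Fuchs–van de Graaf inequality states that $\frac12\|\rho-\tau\|_1\ge1-\|\sqrt\rho\sqrt\tau\|_1$. For large $n$, a trace distance of at most $1-\gamma$ therefore forces $\operatorname{Tr}\Pi\rho\ge\gamma^2/4$.

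Now $\operatorname{Tr}\Pi\rho=U/(U+W)$, where $U$ and $W$ are independent sums of $tr$ and $(N-t)r$ unit exponentials. The probability of this event is at most
$$\mathbb E\,e^{U/2-\gamma^2W/8}=2^{tr}(1+\gamma^2/8)^{-(N-t)r}\le e^{-c_\gamma D},$$
uniformly in $\tau$.

Condition on $\mathcal G$. Compare the joint law of $(\rho,\hat\rho)$ with the law in which $\hat\rho\sim\mathbb Q$ is independent of $\rho$. The event $\frac12\|\hat\rho-\rho\|_1\le1-\gamma$ has probability at most $2e^{-c_\gamma D}$ under the second law. If its probability under the first is $\pi$, data processing gives
$$\pi\,(c_\gamma D-\ln2)-\ln2\le\mathbb E[\mathrm{KL}(\mathbb P_\rho\|\mathbb Q)\mid\mathcal G].$$
Hence $\pi\to0$. ∎

### D.2 Lower Bounds in Theorems 1 and 3

**A reference state from the low weights.** Fix $\omega\in(0,\omega_R)$. Put $\ell=\lfloor\omega n\rfloor$ and $\mathcal B=\{P:0<|P|\le\ell\}$. Then
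$$|\mathcal B|\le N^{s(\omega)}\le DN^{-2c_0},\qquad c_0=\tfrac12(1+R-s(\omega))>0.$$
Assume $m\le\exp(N^{c_0})$, and let $\xi=1/(mN^4)$. Let $\mathcal N$ consist of all matrices
$$\sigma=\frac1N\Big(I+\sum_{P\in\mathcal B}\tilde x_PP\Big),\qquad\tilde x_P\in\xi\mathbb Z\cap[-1,1],$$
that satisfy $\sigma\succeq I/(2N)$. These are states, and $\ln|\mathcal N|\le|\mathcal B|\ln(3mN^4)=o(D)$.

By (1), $\|\sum_{P\in\mathcal B}x_PP\|\lesssim N^{-c_0}$. Rounding each $x_P$ toward zero onto the grid changes this sum by at most $N^2\xi$ in norm. So, with probability $1-o(1)$, rounding produces a member $\sigma=\sigma(\rho)$ of $\mathcal N$.

Let $\mathbb Q$ be the uniform mixture of the laws $\mathbb P_{\sigma'}$ over $\sigma'\in\mathcal N$. Then
$$\mathrm{KL}(\mathbb P_\rho\|\mathbb Q)\le\ln|\mathcal N|+\mathrm{KL}(\mathbb P_\rho\|\mathbb P_\sigma).$$
By Lemma 3, it suffices to bound the last term by $o(D)$, uniformly on an event of probability $1-o(1)$.

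For every $S$, we have $\sigma_S\succeq I/(2d)$ and
$$d(\rho_S-\sigma_S)=H_S+J_S,\qquad H_S=\sum_{P\subseteq S,\ |P|>\ell}x_PP,\qquad\|J_S\|\le\frac1{mN^2}.\tag{4}$$

**Collective learners.** Compare the learner's memory, including its classical records, under $\rho$ and under $\sigma$. Its own operations cannot increase relative entropy. Once $S$ is recorded classically, appending the new copy increases relative entropy by the average of $\mathrm{KL}(\rho_S\|\sigma_S)$ over $S$. Therefore
$$\mathrm{KL}(\mathbb P_\rho\|\mathbb P_\sigma)\le m\max_S\mathrm{KL}(\rho_S\|\sigma_S).$$
Relative entropy is at most the Petz–Rényi divergence of order two. Hence
$$\mathrm{KL}(\rho_S\|\sigma_S)\le\ln\operatorname{Tr}(\rho_S^2\sigma_S^{-1})\le\operatorname{Tr}\big[(\rho_S-\sigma_S)^2\sigma_S^{-1}\big]\le2\|H_S+J_S\|^2,$$
and so
$$\mathrm{KL}(\mathbb P_\rho\|\mathbb P_\sigma)\le4m\max_S\|H_S\|^2+o(1).\tag{5}$$

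If $\alpha<\omega_R$, take $\omega=\alpha$. Then every $H_S$ vanishes, which proves Theorem 3(ii).

If $\omega_R<\alpha\le(1+R)/2$, the number of terms in $H_S$ is
$$A=\sum_{j>\ell}\binom kj3^j\le(n+1)N^{\alpha s(\max\{3/4,\,\omega/\alpha\})}.$$
Choose $\omega$ close enough to $\omega_R$ that $A\le N^{\beta_{\rm col}+\delta/2}$. Since $A\le d^2\le D$, inequality (1) gives $\max_S\|H_S\|^2\lesssim A/D$. For $m\le N^{2(1+R)-\beta_{\rm col}-\delta}$, we have $mA/D\le DN^{-\delta/2}$. Thus (5) is $o(D)$.

If $\alpha>(1+R)/2$, use $\mathbb Q=\mathbb P_{I/N}$ instead. Since $\mathrm{KL}(\rho_S\|I/d)\le\ln d$, the total relative entropy is at most $mn$. This is $o(D)$ for $m\le N^{1+R-\delta}$, which completes the proof of Theorem 3. ∎

**Separable learners.** Refine the POVM of a round into elements $d\mu_y\varphi_y\varphi_y^\dagger$, where the $\varphi_y$ are unit product vectors. Taking traces gives $\sum_y\mu_y=1$. The relative entropy of the outcome is at most the $\chi^2$ divergence of this refinement, which by (4) equals
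$$\sum_y\mu_y\frac{\langle\varphi_y,(H_S+J_S)\varphi_y\rangle^2}{d\langle\varphi_y,\sigma_S\varphi_y\rangle}.$$
Each denominator is at least $1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\rho\|\mathbb P_\sigma)\le4m\max_S\sup_{\varphi\ \mathrm{product}}\langle\varphi,H_S\varphi\rangle^2+o(1).\tag{6}$$

Fix $S$ and $\varphi=U|0^k\rangle$, where $U$ is a product unitary. Conjugation by $U$ preserves the span of the Paulis of each weight. Hence $\langle\varphi,H_S\varphi\rangle$ is the $(0^k,0^k)$ entry of
$$\sum_P\operatorname{Tr}(PU^\dagger\rho U)\,P,$$
where $P$ runs over the $A'=\sum_{j>\ell}\binom kj$ $Z$-strings in $S$ of weight above $\ell$. The state $U^\dagger\rho U$ has the same law as $\rho$, and $A'\le d\le D$. So (1) gives
$$|\langle\varphi,H_S\varphi\rangle|\lesssim\sqrt{A'/D}.\tag{7}$$

To make this uniform, take an $e^{-n^{3/2}}$-net of the unit vectors on each qubit. This gives $e^{O(n^{5/2})}$ pairs $(S,\varphi)$, so (7) holds for all of them. Since $\|H_S\|\le N^2$, passing to an arbitrary product vector adds at most $2nN^2e^{-n^{3/2}}$, which is smaller than every inverse power of $N$.

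Finally, $A'\le(n+1)N^{\alpha h(\max\{1/2,\,\omega/\alpha\})}\le N^{\beta_{\rm sep}+\delta/2}$ when $\omega$ is close enough to $\omega_R$. For $m\le N^{2(1+R)-\beta_{\rm sep}-\delta}$, expression (6) is $o(D)$. This completes the proof of Theorem 1. ∎

### D.3 Lower Bound in Theorem 2

We combine a Fisher information bound in the style of Gill and Massar [2000] with the log-Sobolev approach to mutual information of Aras et al. [2019].

Condition on the learner's private randomness. Let $\pi_y(G)$ be the probability of the complete sequence of outcomes $y$. View $G$ as a real Gaussian vector whose coordinates have variance $1/2$. The Gaussian log-Sobolev inequality [Gross, 1975] states that
$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le\mathbb E\|\nabla f\|_2^2.$$
It applies to $f=\sqrt{\pi_y}$, which is bounded and locally Lipschitz away from zero, with square-integrable gradient of size $O(m/\|G\|_F)$. Summing over $y$ gives
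$$I(G;y)\le\tfrac14\,\mathbb E\|\nabla\ln\pi_y(G)\|_2^2.$$

The score $\nabla\ln\pi_y$ is the sum of the scores of the individual rounds. Given $G$, these are martingale differences, so their second moments add.

In one round, a nonzero POVM element $F$, extended by the identity outside $S$, has probability $q=\langle G,FG\rangle/\|G\|_F^2$. This is positive almost surely, and its gradient is $2(F-q)G/\|G\|_F^2$. Since $F^2\succeq0$ and $F^2\preceq\|F\|F$,
$$\frac{\|\nabla q\|_2^2}q=\frac4{q\|G\|_F^2}\Big(\frac{\langle G,F^2G\rangle}{\|G\|_F^2}-q^2\Big)\le\frac{4\|F\|}{\|G\|_F^2}.$$
The elements of a POVM on $\mathbb C^d$ satisfy $\sum_F\|F\|\le\sum_F\operatorname{Tr}F=d$. Therefore
$$I(G;y)\le md\,\mathbb E\|G\|_F^{-2}=\frac{md}{D-1}.$$

This holds for every value of the private randomness, so it also bounds $I(\rho;\hat\rho)$. It is $o(D)$ for $m\le N^{2(1+R)-\alpha-\delta}$. Apply Lemma 3 with $\mathcal G$ the whole space and $\mathbb Q$ the marginal law of $\hat\rho$. ∎

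## E Proof of Corollary 1

The noise multiplies $x_P$ by $\lambda^{|P|}$.

**Upper bound.** The record in Lemma 2(a) now has mean $\lambda^jL_j$. In each product basis, the noisy outcome distribution is a mixture of translates of the noiseless one. The bound on the largest outcome probability therefore still holds. Dividing the estimate by $\lambda^j$ gives error $\lesssim N/\sqrt{m\binom kj\lambda^{2j}}$.

The maximum in the corollary is attained at $\bar\omega=\max\{\omega_R,\alpha\lambda^2/(1+\lambda^2)\}$. This lies in $[\omega_R,3/4]$ and below $\alpha$. Appendix C.2 now applies with $A=\binom kj\lambda^{2j}$.

**Lower bound.** The noise is a unital channel. It preserves $\sigma_S\succeq I/(2d)$ and does not increase $\|J_S\|$. Each term of $H_S$ acquires the coefficient $\lambda^{|P|}$. By (1), inequality (7) then holds with $A'=\sum_{j>\ell}\binom kj\lambda^{2j}$. This is at most $N^{\beta_{\rm sep}+\delta/2}$ for $\omega$ close to $\omega_R$, and the rest of Appendix D.2 is unchanged. ∎

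## F Limitations and Future Directions

- **Precision of the Bounds.** We determine exponents only. We do not determine subexponential factors, the dependence on arbitrarily small target error, or the behaviour at $\alpha=\omega_R$.
- **Random States.** The results are average-case. For $\alpha<1$ some restriction on the state is unavoidable, but other ensembles may have other exponents.
- **Noise with Entangled Measurements.** Corollary 1 covers separable measurements. We do not determine the noisy exponents for the other two classes.
- **Bounded Memory.** Our collective learner measures up to $4^k$ copies jointly. The trade-off between batch size and copy exponent is left open.
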